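# QUADRATIC LIFT-AND-PROJECT CUTS AND THE ORDER OF THEIR SEMIDEFINITE BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the convex quadratic cuts that one round of lift-and-project on $p\ge 2$ binary variables yields for mixed 0-1 second order cone programs with bounded continuous relaxation. For every quadratic part we compute how much such a cut can gain over the linear cuts. For diagonal matrices the gain is zero.

We then ask how large the semidefinite blocks must be in an exact description of the relaxation defined by the cuts. In addition to the second order cones of the lifting, four blocks of order $p-1$ suffice, and in the worst case no finite number of smaller blocks does. For cuts with a prescribed sparsity graph, second order cones suffice for all problems if and only if the graph has no $K_4$ minor. For the standard linearization of all products of binary variables, the cuts define the semidefinite relaxation with triangle inequalities. We show that its smallest block order lies between $p-\lceil\log_2p\rceil$ and $p-\lfloor\log_2p\rfloor$.

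**Key words.** Mixed Integer Nonlinear Programming, Second Order Cone Programming, Cuts, Semidefinite Extension Degree, Acute Sets

**AMS(MOS) subject classifications.** 90C11, 90C22

## 1. Introduction.

A mixed 0-1 second order cone program has the form

$$
\begin{array}{rl}
\min & c^Tx\\
s.t. & x\in C:=\{x\in\mathcal K:\ Ax=b,\ 0\le x_j\le 1\ (j\in J)\},\\
& x_j\in\{0,1\}\quad (j\in J),
\end{array}\tag{1.1}
$$

where $\mathcal K\subseteq\mathbb R^n$ is a product of second order cones and nonnegative half-lines. Throughout, $C$ is nonempty and bounded, and $B=\{1,\dots,p\}\subseteq J$, $p\ge2$, is a set of binary variables selected for lifting.

In [1] Drewes and Ulbrich derive three kinds of cuts from the dual of the lifted problem. Linear cuts come from a second order cone program (SOCP). General convex quadratic cuts come from a program with a semidefinite block of order $p+1$. To return to an SOCP, they restrict the quadratic part to be diagonal. In their Tables 1 and 2, however, the rows for linear and for diagonal quadratic cuts are identical. This suggests a question. *Which quadratic cuts go beyond the linear ones, and how much semidefinite programming do they really need?*

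The underlying relaxations are due to Lovász and Schrijver [2] and, for convex problems, to Stubbs and Mehrotra [3]. Convex quadratic cuts were developed by Stubbs and Mehrotra in [4] and by Çezik and Iyengar in [5]. Goemans and Tunçel examine in [6] when the semidefinite constraint strengthens the lifting. Fawzi proves in [7] that the cone of positive semidefinite $3\times3$ matrices has no second order cone description, although certain slices of it have one. Averkov shows in [8] that the semidefinite cone of any order cannot be described by finitely many smaller blocks. These results do not settle our question, because the lifting adds linear constraints that leave only finitely many moment matrices of rank one.

On the constructive side, the completion theorem of Grone et al. [9] splits a sparse semidefinite constraint into blocks indexed by cliques. Graphs without $K_4$ minor play a special role in Padberg's work [10] on the Boolean quadric polytope and in Laurent's work [11] on matrix completion. Dey and Khajavirad give second order cone descriptions for a class of sparse nonconvex quadratic programs in [12]. Sparse linear cuts for the semidefinite cone are treated by Günlük et al. in [13].

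In this paper we first determine the quadratic parts for which a cut is always implied by linear cuts (Theorem 2.1). We then show that the lifting allows the block order $p+1$ to be lowered to $p-1$, and in general no further (Theorem 3.1). The same construction gives an SOCP that generates quadratic cuts beyond the linear ones. It also leads to a characterization of the sparsity graphs for which second order cones always suffice (Theorem 3.2).

If the triangle inequalities hold in the lifted space, the saving is no longer constant. The smallest block order for the semidefinite relaxation with triangle inequalities differs from $p-\log_2p$ by less than one (Theorem 4.1). The logarithm comes from two problems of Erdős on point sets with no obtuse angle and with only acute angles. We are not aware of earlier determinations of these block orders. All our lower bounds are attained by mixed 0-1 linear programs. Those on the block order concern exact descriptions and allow any finite number of blocks and auxiliary variables.

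## 2. Quadratic Cuts for Mixed 0-1 SOCPs.

We write $\mathbb S^p$ for the symmetric matrices of order $p$, $\mathbb S^p_+$ for the positive semidefinite ones, $\succeq$ for the semidefinite order and $\bullet$ for the trace inner product. The dual cone of a set $D$ is denoted by $D^*$.

### 2.1. Relaxations.

Let $M_B(C)$ be the set of all $(x,V)\in C\times\mathbb S^p$ such that for each $k\in B$ there are vectors $v^{0k},v^{1k}$ with

$$
v^{0k}+v^{1k}=x,\quad v^{0k}\in(1-x_k)C,\quad v^{1k}\in x_kC,\quad v^{1k}_B=Ve_k,\quad V_{kk}=x_k. \tag{2.1}
$$

This is the lifted set (2.3) of [1], projected onto $(x,V)$. It is compact and convex and has a second order cone description. Its projection onto $x$ is $P_B(C)$. Adding the constraint $V\succeq x_Bx_B^T$ before projecting gives $P_B^+(C)$. That constraint is equivalent to

$$
Y(x,V):=\begin{pmatrix}1&x_B^T\\ x_B&V\end{pmatrix}\succeq0 .
$$

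We index $Y$ by $0,\dots,p$ and write $Y_\tau$ for its principal submatrix on $\{0\}\cup\tau$.

For $i\ne j$, conditions (2.1) imply the McCormick inequalities

$$
\begin{array}{ll}
\pi_{11}:=V_{ij}\ge0,&\pi_{10}:=x_i-V_{ij}\ge0,\\
\pi_{01}:=x_j-V_{ij}\ge0,\quad&\pi_{00}:=1-x_i-x_j+V_{ij}\ge0 .
\end{array}\tag{2.2}
$$

Their slacks form a probability distribution on $\{0,1\}^2$, and

$$
Y_{\{i,j\}}=\sum_{\omega\in\{0,1\}^2}\pi_\omega\binom1\omega\binom1\omega^T. \tag{2.3}
$$

A *quadratic cut* with quadratic part $Q\in\mathbb S^p_+$ is an inequality

$$
x_B^TQx_B\le\alpha^Tx-\beta,\qquad\text{where }\ Q\bullet V\le\alpha^Tx-\beta\ \text{ for all }(x,V)\in M_B(C). \tag{2.4}
$$

It is valid for (1.1), since every feasible $x$ satisfies $(x,x_Bx_B^T)\in M_B(C)$. Our $Q$ corresponds to $-Q$ in [1].

For a closed convex cone $\mathcal Q\subseteq\mathbb S^p_+$, let $P_B^{\mathcal Q}(C)$ be the set of points that satisfy all cuts (2.4) with $Q\in\mathcal Q$.

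**LEMMA 2.1.** *We have*

$$P_B^{\mathcal Q}(C)=\{x:\ \exists V\text{ with }(x,V)\in M_B(C),\ V-x_Bx_B^T\in\mathcal Q^*\}.$$

*Proof.* Points of the right hand side satisfy $x_B^TQx_B\le Q\bullet V$ for $Q\in\mathcal Q$, and hence all cuts. If $M_B(C)=\emptyset$, then $0\le-1$ is a cut and both sides are empty.

Otherwise, let $\bar x$ lie outside the right hand side. Then $(\bar x,\bar x_B\bar x_B^T)$ lies outside the closed convex set $M_B(C)-(\{0\}\times\mathcal Q^*)$. It therefore violates an inequality $\alpha^Tx-Q\bullet V\ge\beta$ that is valid for this set. Validity forces $Q\in\mathcal Q^{**}=\mathcal Q$, so $\bar x$ violates a cut. □

The linear cuts, $\mathcal Q=\{0\}$, thus define $P_B(C)$. The choice $\mathcal Q=\mathbb S_+^p$ defines $P_B^+(C)$, so the additional semidefinite multiplier admitted in [1] does not change the relaxation. We consider two families of cones between these extremes.

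- For a graph $G=(B,E)$, the cone $\mathcal Q(G)$ consists of all $Q\succeq0$ with $Q_{ij}=0$ for $i\neq j$, $ij\notin E$. Its dual consists of the matrices that agree with some positive semidefinite matrix on the diagonal and on $E$. The diagonal cuts of [1] correspond to $E=\emptyset$.
- For a nonempty family $\mathcal T$ of subsets of $B$, each with at least two elements, the cone $\mathcal Q(\mathcal T)$ consists of all sums $\sum_{\tau\in\mathcal T}Q_\tau$ with $Q_\tau\succeq0$ supported on $\tau\times\tau$. The condition in Lemma 2.1 then reads $Y_\tau\succeq0$ for all $\tau\in\mathcal T$. Taking all subsets of size $k$ gives the matrices of factor width at most $k$ (cf. [14]).

### 2.2. Linearized Products.

One family of polytopes will provide all lower bounds. For a graph $G=(B,E)$ and $\mu\ge0$, let $C_\mu(G)$ consist of all $x=(x_B,y)\in[0,1]^p\times\mathbb R^E$ with

$$
\begin{array}{rcl}
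-\mu x_i\le&y_{ij}&\le(1+\mu)x_i,\\
-\mu(1-x_i)\le&x_j-y_{ij}&\le(1+\mu)(1-x_i)
\end{array}\qquad(ij\in E,\ i<j). \tag{2.5}
$$

Here $J=B$. For binary $x_B$ these constraints state that $y_{ij}=x_ix_j$, and $\mu=0$ gives the standard linearization of the products. Shifts and slack variables bring $C_\mu(G)$ into the form (1.1) without affecting the relaxations.

We also need the triangle inequalities, which for distinct $i,j,k\in B$ read

$$
V_{ij}+V_{ik}\le x_i+V_{jk},\qquad x_i+x_j+x_k\le1+V_{ij}+V_{ik}+V_{jk}. \tag{2.6}
$$

**LEMMA 2.2.**

1. *Every $(x,V)\in M_B(C_\mu(G))$ satisfies $y_{ij}=V_{ij}$ for $ij\in E$.*
2. *Let $S\subseteq B$ and let $X$ be a symmetric matrix indexed by $S$, with unit diagonal and entries in $[-1,1]$, such that*
$$
|X_{ij}+\epsilon X_{jk}|\le(1+2\mu)(1+\epsilon X_{ik})\qquad(i,j,k\in S,\ \epsilon=\pm1). \tag{2.7}
$$
*Put $x_i=\frac12$ and $V_{ij}=\frac14(1+X_{ij})$ for $i,j\in S$. Let all other entries of $x_B$ and $V$ be zero, and put $y_{ij}=V_{ij}$. Then $(x,V)\in M_B(C_\mu(G))$.*
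3. *The set $M_B(C_0(K_p))$ is described by $y_{ij}=V_{ij}$, $V_{ii}=x_i$, (2.2) and (2.6).*

*Proof.* 1.: The $i$-th component of $v^{0i}$ is zero, so its $y_{ij}$-component is zero by the first line of (2.5). The $i$-th component of $v^{1i}\in x_iC$ equals the factor $x_i$. By the second line, its $y_{ij}$-component equals its $j$-th component $V_{ij}$.

2.: The case $S=\emptyset$ is trivial. For $k\in S$ and $\epsilon=\pm1$, let $z^{k,\epsilon}$ be the point with components

$$
x_i'=\tfrac12(1+\epsilon X_{ik}),\qquad y'_{ij}=\tfrac14(1+\epsilon X_{ik}+\epsilon X_{jk}+X_{ij})\qquad(i,j\in S)
$$

and all other components zero. For $i,j\in S$ we have

$$
y'_{ij}-\tfrac12x_i'=\tfrac14(X_{ij}+\epsilon X_{jk}),\qquad
x_j'-y_{ij}'-\tfrac12(1-x_i')=-\tfrac14(X_{ij}-\epsilon X_{jk}).
$$

By (2.7), the absolute values of these expressions are at most $(\frac12+\mu)x_i'$ and $(\frac12+\mu)(1-x_i')$, respectively. This is (2.5). For edges not contained in $S$, (2.5) is immediate. Hence $z^{k,\epsilon}\in C_\mu(G)$.

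Now (2.1) holds with $v^{1k}=\frac12z^{k,1}$ and $v^{0k}=\frac12z^{k,-1}$. In particular $x\in C_\mu(G)$. For $k\notin S$ take $v^{1k}=0$ and $v^{0k}=x$.

3.: Let $y_{ij}=V_{ij}$, $V_{ii}=x_i$ and (2.2) hold, which is necessary. It remains to choose the $y_{ij}$-component $w$ of $v^{1k}$, and this can be done separately for each $k$ and each edge $ij$. For $k\in\{i,j\}$ the choice $w=V_{ij}$ is feasible. Otherwise (2.1) requires

$$
\begin{aligned}
w&\ge\max\{0,\ V_{ij}+V_{ik}-x_i,\ V_{ij}+V_{jk}-x_j,\ V_{ik}+V_{jk}-x_k\},\\
w&\le\min\{V_{ij},\ V_{ik},\ V_{jk},\ 1-x_i-x_j-x_k+V_{ij}+V_{ik}+V_{jk}\}.
\end{aligned}
$$

The sixteen comparisons between lower and upper bounds are the twelve inequalities (2.2) and the four inequalities (2.6) of the triple. □

The computation in part 3 is classical, compare [10] and [15].

### 2.3. Comparison with Linear Cuts.

For $Q\in\mathbb S^p_+$ define

$$
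\delta(Q):=\frac14\max_{S\subseteq B}\Big(\sum_{i,j\in S,\ i\ne j}|Q_{ij}|-\sum_{i\in S}Q_{ii}\Big).
$$

The first sum runs over ordered pairs. The empty set shows that $\delta(Q)\ge0$.

**THEOREM 2.1.** *A point of $P_B(C)$ violates a cut (2.4) by at most $\delta(Q)$. For every $Q\succeq0$, the supremum of this violation over all mixed 0-1 linear programs and all cuts with quadratic part $Q$ equals $\delta(Q)$.*

*Proof.* Let $(x,V)\in M_B(C)$ and $\Sigma=V-x_Bx_B^T$. Then $\Sigma_{ii}=x_i(1-x_i)\in[0,\frac14]$ and

$$\Sigma_{ij}=(1-x_i)V_{ij}-x_i(x_j-V_{ij}).$$

By (2.2) both products lie in $[0,\Sigma_{ii}]$. Together with symmetry this gives $|\Sigma_{ij}|\le\min\{\Sigma_{ii},\Sigma_{jj}\}$. With $S_t=\{i:\Sigma_{ii}>t\}$, the violation is at most

$$
-Q\bullet\Sigma\le\int_0^{1/4}\Big(\sum_{i,j\in S_t,\ i\ne j}|Q_{ij}|-\sum_{i\in S_t}Q_{ii}\Big)\,dt\le\delta(Q).
$$

For the second statement, let $S$ attain the maximum, let $0<\rho<1$ and $\mu=1/(1-\rho)$. By Lemma 2.2, part 1, the inequality

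$$x_B^TQx_B\le\sum_iQ_{ii}x_i+2\sum_{i<j}Q_{ij}y_{ij}$$

is a cut for $C_\mu(K_p)$. The matrix with $X_{ii}=1$ and $X_{ij}=-\rho\,\mathrm{sgn}(Q_{ij})$ for $i\ne j$ satisfies (2.7). Indeed, both sides vanish if $i=k$ and $\epsilon=-1$, and in all other cases the right hand side is at least 2. The point from Lemma 2.2, part 2 violates the cut by

$$\frac14\Big(\rho\sum_{i,j\in S,\ i\ne j}|Q_{ij}|-\sum_{i\in S}Q_{ii}\Big),$$

which tends to $\delta(Q)$ as $\rho\to1$. □

**COROLLARY 2.1.** *The equality $P_B^{\mathcal Q(G)}(C)=P_B(C)$ holds for all $C$ if and only if $G$ is a forest. Cuts whose quadratic part has factor width at most two are always valid for $P_B(C)$.*

*Proof.* If $Q\succeq0$ is supported on a forest, there are signs $\sigma_i$ with $\sigma_i\sigma_jQ_{ij}=-|Q_{ij}|$ for $i\ne j$. Evaluating $Q$ at the restrictions of $\sigma$ to subsets $S$ gives $\delta(Q)=0$. Since $\delta$ is subadditive, the same holds for factor width two.

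If $1,\dots,l$ is a cycle of $G$, the form

$$
\sum_{i<l}(x_i-x_{i+1})^2+(x_l+x_1)^2-\eta\sum_{i\le l}x_i^2
$$

is positive semidefinite for small $\eta>0$. Its matrix lies in $\mathcal Q(G)$ and has $\delta\ge l\eta/4$. □

**Remark:** The diagonal cuts never remove a point of $P_B(C)$, which is consistent with the tables of [1]. Passing to factor width two, the usual second order cone substitute for $\mathbb S^p_+$ (cf. [16]), does not help either.

## 3. Descriptions with Small Blocks.

### 3.1. The Semidefinite Extension Degree.

Following [8], let $\mathrm{sxdeg}(D)$ be the smallest $d\ge1$ such that $D$ is a linear image of an affine slice of a finite product of positive semidefinite cones of order at most $d$. A set has a second order cone description, with auxiliary variables allowed, if and only if its degree is at most two (cf. [7]). The next lemma is standard.

**LEMMA 3.1.** *The degree of a nonempty convex set $D$ does not increase under affine images, affine preimages, or the passage to $D^*$ or to the closed conic hull $D^{**}$.*

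*Proof.* Only $D^*$ needs an argument. Let $D=\{\Pi z: z\in\mathcal C,\ Lz=g\}$ with a product $\mathcal C$ of semidefinite cones. Replace $\mathcal C$ by its smallest face that contains the slice. This face is isomorphic to a product of semidefinite cones of no larger order, and the slice meets its relative interior. By conic duality, $u\in D^*$ holds if and only if $\Pi^Tu-L^T\lambda\in\mathcal C$ and $g^T\lambda\ge0$ for some $\lambda$. □

Our lower bounds rest on the quadratic case of Corollary 3 in [8]. It concerns a set $\Omega\subseteq\mathbb R^{m-1}$ with nonempty interior and a closed convex cone of polynomials of degree at most two. If the cone contains all squares of affine functions and all its members are nonnegative on $\Omega$, then its semidefinite extension degree is at least $m$.

**LEMMA 3.2.** *Let $D\subseteq\mathbb S^m_+$ be convex. If $D^{**}$ contains $zz^T$ for all $z$ in a nonempty open subset of $\mathbb R^m$, then $\mathrm{sxdeg}(D)\ge m$.*

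*Proof.* Assume $m\ge2$, and shrink the open set so that $z_1\ne0$ on it. Let $\Omega$ be its image under $z\mapsto(z_2,\dots,z_m)/z_1$. Identify $H\in\mathbb S^m$ with the polynomial $\binom1\xi^TH\binom1\xi$. Then $D^*$ contains all squares of affine functions, and its members are nonnegative on the open set $\Omega$. Hence $\mathrm{sxdeg}(D)\ge\mathrm{sxdeg}(D^*)\ge m$. □

The upper bounds rest on the following observation. If a principal block of order $r$ is confined to a polyhedral cone of semidefinite matrices, then $r-1$ rows can be saved. The case $N=r+1$ is familiar from truss design (cf. [17]).

**LEMMA 3.3.** *Let $1\le r\le N$ and $a_1,\dots,a_m\in\mathbb R^r$, and put*

$$U_\nu=\begin{pmatrix}a_\nu&0\\0&I_{N-r}\end{pmatrix}.$$

*For $Y\in\mathbb S^N$ the following are equivalent.*

1. *$Y\succeq0$, and the leading block of order $r$ lies in $\mathrm{cone}\{a_\nu a_\nu^T:\nu=1,\dots,m\}$.*
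2. *$Y=\sum_\nu U_\nu Z_\nu U_\nu^T$ with $Z_1,\dots,Z_m\in\mathbb S_+^{N-r+1}$.*

*Proof.* Clearly 2 implies 1. Conversely, let the leading block be $\Gamma=\sum_\nu\pi_\nu a_\nu a_\nu^T$ with $\pi\ge0$. Since $Y\succeq0$, there are a matrix $F$ and a matrix $R\succeq0$ with

$$
Y=\begin{pmatrix}\Gamma&\Gamma F^T\\F\Gamma&F\Gamma F^T+R\end{pmatrix}.
$$

Take $Z_\nu=\pi_\nu\binom1{Fa_\nu}\binom1{Fa_\nu}^T$ and add $R$ to the trailing block of $Z_1$. □

### 3.2. The Optimal Block Order.

**PROPOSITION 3.1.** *Let $G$ have a $K_h$ minor, $h\ge2$. Let $\mathcal Q$ be a closed convex cone with $\mathcal Q(G)\subseteq\mathcal Q\subseteq\mathbb S^p_+$, and let $\mu=2h^2$. Then*

$$\mathrm{sxdeg}\big(P_B^{\mathcal Q}(C_\mu(G))\big)\ge h-1.$$

*Proof.* Let $S_1,\dots,S_h$ be the connected branch sets of the minor and $S$ their union. For $a\neq b$ fix an edge $e(a,b)=e(b,a)$ between $S_a$ and $S_b$. Let $F$ be the slice of $P_B^{\mathcal Q}(C_\mu(G))$ on which $x_i=\frac12$ for $i\in S$ and $y_e=\frac12$ for all edges $e$ inside a branch set.

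Let $x\in F$. By Lemma 2.1, Lemma 2.2, part 1 and $\mathcal Q^*\subseteq\mathcal Q(G)^*$, there are unit vectors $u_i$, $i\in S$, with $u_i^Tu_j=4y_{ij}-1$ for all edges in $S$. These vectors are constant on each branch set. Therefore the matrix $X\in\mathbb S^h$ with $X_{aa}=1$ and $X_{ab}=4y_{e(a,b)}-1$ is positive semidefinite. So is the Gram matrix of differences

$$
Z=(X_{ab}-X_{ah}-X_{bh}+1)_{a,b<h}.
$$

The map $x\mapsto Z$ is affine. Let $D\subseteq\mathbb S_+^{h-1}$ be the image of $F$.

Now let $z\in\mathbb R^{h-1}$ satisfy $|z_a-a|<\frac14$ for all $a<h$, and set $z_h=0$. Consider the positive semidefinite matrix $X_{ab}=\cos(t(z_a-z_b))$. It satisfies (2.7) for small $t>0$. This is clear for $\epsilon=1$, and also for $\epsilon=-1$ if the first and third index coincide. For $a\ne c$ we have

$$
\lim_{t\to0}\frac{|X_{ab}-X_{bc}|}{1-X_{ac}}=\frac{|(z_a-z_b)^2-(z_b-z_c)^2|}{(z_a-z_c)^2}\le4h^2<1+2\mu .
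$$

Repeat row and column $a$ for every vertex of $S_a$. This preserves (2.7) and semidefiniteness, so Lemma 2.2, part 2 yields a point of $P_B^+(C_\mu(G))$ that lies in $F$. Its image satisfies $Z/t^2\to zz^T$ as $t\to0$. Lemmas 3.2 and 3.1 give the claim. □

**THEOREM 3.1.** *Let $k\ge2$ be the size of a largest member of $\mathcal T$.*

1. *For every $C$, the set $P_B^{\mathcal Q(\mathcal T)}(C)$ is described by the constraints of $M_B(C)$, linear equations and $4|\mathcal T|$ semidefinite blocks of order at most $k-1$.*
2. *There is a mixed 0-1 linear program for which $P_B^{\mathcal Q(\mathcal T)}(C)$ has degree exactly $k-1$.*

*In particular, four additional blocks of order $p-1$ describe $P_B^+(C)$, and in general this order cannot be lowered.*

*Proof.* 1.: We have to express $Y_\tau\succeq0$ for each $\tau\in\mathcal T$. By (2.2) and (2.3), the leading $3\times3$ block of $Y_\tau$ is a nonnegative combination of four fixed matrices of rank one. Apply Lemma 3.3 with $N=|\tau|+1$, $r=3$ and $m=4$.

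2.: Apply Proposition 3.1 to the graph whose edges are the pairs in a largest member of $\mathcal T$. Since $M_B(C_\mu(G))$ is a polytope, part 1 gives equality.

The last statement is the case $\mathcal T=\{B\}$. □

**Remark:** Thus $P_B^+(C)$ has a second order cone description for all $C$ if and only if $p\le3$. For a triple $\tau=\{i,j,l\}$ and the slacks $\pi_\omega$ of (2.2), the constraint $Y_\tau\succeq0$ becomes

$$
\sum_\omega\frac{w_\omega^2}{\pi_\omega}\le x_l,\qquad\sum_\omega w_\omega=x_l,\qquad w_{10}+w_{11}=V_{il},\qquad w_{01}+w_{11}=V_{jl},
$$

where $\pi_\omega=0$ forces $w_\omega=0$. Dey and Khajavirad use inequalities of this shape in [12], together with bounds on the $w_\omega$. Here the $w_\omega$ are free.

### 3.3. Cut Generation by Second Order Cone Programming.

Let $\mathcal T$ be a family of triples. The cone $\mathcal Q(\mathcal T)$ has a face isomorphic to $\mathbb S^3_+$, so by [7] it has no second order cone description. Nevertheless its cuts can be separated by an SOCP.

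For $\tau=\{i,j,l\}$, $i<j<l$, let $\mathcal S_\tau$ be the cone of polynomials $s(x_i,x_j,x_l)$ of degree at most two such that $s(\omega,\cdot)\ge0$ on $\mathbb R$ for all $\omega\in\{0,1\}^2$. It is defined by four second order cone constraints of dimension three. Write $s[x,V]$ for the affine function obtained by replacing each quadratic monomial by the corresponding entry of $V$. For a point $\bar x$ consider

$$
\begin{array}{rl}
\min&\alpha^T\bar x-\beta\\
s.t.&\sum_{\tau\in\mathcal T}s_\tau[x,V]\le\alpha^Tx-\beta\quad\text{for all }(x,V)\in M_B(C),\\
&s_\tau\in\mathcal S_\tau\quad(\tau\in\mathcal T),\\
&\|\alpha\|_2\le1.
\end{array}\tag{3.1}
$$

The first constraint asks for the validity of a linear inequality on $M_B(C)$. By Lemma 3.1, applied to $\{1\}\times M_B(C)$, it has a second order cone description; see also Proposition 2.2 in [1]. Hence (3.1) is an SOCP.

**PROPOSITION 3.2.** *Problem (3.1) has a feasible point with negative objective value if and only if $\bar x\notin P_B^{\mathcal Q(\mathcal T)}(C)$. Each such point yields, by completing squares, a cut with quadratic part in $\mathcal Q(\mathcal T)$ that is violated by $\bar x$.*

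*Proof.* Completing the square in $x_l$ gives $s_\tau=h_\tau^2+g_\tau(x_i,x_j)$, where $h_\tau$ is affine and $g_\tau\ge0$ on $\{0,1\}^2$. If $x_l^2$ does not occur, the coefficient of $x_l$ vanishes on $\{0,1\}^2$, hence identically, and we take $h_\tau=0$.

By (2.3), $g_\tau[x,V]=\sum_\omega\pi_\omega g_\tau(\omega)\ge0$ on $M_B(C)$. Therefore

$$
\sum_{\tau\in\mathcal T}h_\tau(x)^2\le\alpha^Tx-\beta
$$

is a cut (2.4), after its affine terms are moved to the right. It is violated by $\bar x$ if the objective value is negative.

Conversely, let $\bar x$ violate a cut (2.4) with $Q=\sum_\tau Q_\tau$. Put $s_\tau=(x_B-\bar x_B)^TQ_\tau(x_B-\bar x_B)$. On $M_B(C)$ we have

$$
\sum_\tau s_\tau[x,V]\le\alpha^Tx-\beta-2\bar x_B^TQx_B+\bar x_B^TQ\bar x_B .
$$

The right hand side is affine in $x$ and negative at $\bar x$. Scaling gives the required feasible point. □

These cuts can remove points of $P_B(C)$ by Theorem 2.1, since the form $(x_i+x_j+x_l)^2$ has $\delta=\frac34$.

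### 3.4. Cuts with a Prescribed Sparsity Graph.

For $\mathcal Q(G)$, Lemma 2.1 asks for a semidefinite completion. The completed entries need not satisfy (2.2), so Lemma 3.3 does not apply directly. On triangles this can be repaired.

**LEMMA 3.4.** *Fix $x\in[0,1]^3$. Let $\mathcal E$ be the set of all $(V_{12},V_{13},V_{23})$ for which $Y(x,V)\succeq0$, where $V_{ii}=x_i$. Let $I=I_{12}\times I_{13}\times I_{23}$ be the box defined by (2.2). Then the Euclidean projection onto $I$ maps $\mathcal E$ into $\mathcal E$.*

*Proof.* Any two coordinates that lie in their intervals extend to a point of $\mathcal E\cap I$. Indeed, they define distributions of two pairs of binary variables with one variable in common. Make the other two variables conditionally independent given the common one, and take second moments.

Let $s\in\mathcal E$ have the projection $\hat s$, and suppose $\hat s\notin\mathcal E$. Since $\mathcal E$ is closed and convex, there is $g$ with $g^T\hat s>g^Tz$ for all $z\in\mathcal E$. In particular $g_e(\hat s_e-s_e)>0$ for some coordinate $e$. Then $\hat s_e$ is the endpoint of $I_e$ that minimizes $t\mapsto g_et$. Choose $z\in\mathcal E\cap I$ that agrees with $\hat s$ in the other two coordinates. It satisfies $g^Tz\ge g^T\hat s$, a contradiction. □

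**THEOREM 3.2.** *Let $p\ge3$. The set $P_B^{\mathcal Q(G)}(C)$ has a second order cone description for every $C$ if and only if $G$ has no $K_4$ minor. In that case it suffices to add linear constraints and $4(p-2)$ cones of dimension three to the description of $M_B(C)$.*

*Proof.* If $G$ has a $K_4$ minor, Proposition 3.1 gives an instance of degree at least three.

Otherwise $G$ is contained in a graph $H$ on $B$ that is obtained from $p-2$ triangles by successively pasting them along edges (cf. [18], Section 7.3). The graph $H$ is chordal, and its maximal cliques are these triangles.

By Lemma 2.1, $x\in P_B^{\mathcal Q(G)}(C)$ holds if and only if there are $V$ and $V'$ such that $(x,V)\in M_B(C)$, the matrix $V'$ agrees with $V$ on the diagonal and on $E$, and $Y(x,V')\succeq0$. By [9], a partial matrix on a chordal graph has a positive semidefinite completion whenever its blocks on the maximal cliques are positive semidefinite. We apply this to $H$ with an additional vertex $0$ joined to all others. The last condition can then be replaced by $Y(x,V')_\tau\succeq0$ for the triangles $\tau$ of $H$.

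Now project each entry $V'_{ij}$ with $ij\in E(H)$ onto its interval (2.2). The entries on $E$ do not change, and by Lemma 3.4 all blocks $Y(x,V')_\tau$ remain positive semidefinite. We may therefore require (2.2) for $V'$ on all edges of $H$. Lemma 3.3 then replaces each of the $p-2$ blocks by four blocks of order two. □

## 4. Relaxations with Triangle Inequalities.

By [10], the inequalities (2.2) and (2.6) of a triple $\tau$ describe the second moments of distributions on $\{0,1\}^3$. They therefore imply $Y_\tau\succeq0$, and once they are added to the lifted set, the cuts of Section 3.3 bring no further gain. We now ask which block order the full semidefinite constraint needs in their presence. Define

$$
\Delta_p:=\{V\in\mathbb S^p:\ \text{(2.2), (2.6) and }V\succeq xx^T\text{ hold with }x=\mathrm{diag}(V)\}.
$$

By Lemma 2.2, part 3, this is $P_B^+(C)$ for the standard linearization $C=C_0(K_p)$.

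### 4.1. Nonobtuse Point Sets.

A finite set in a Euclidean space is *nonobtuse* if $(b-a)^T(c-a)\ge0$ for all its points $a,b,c$. It is *acute* if the inequality is strict for distinct points. We use two known results.

- A nonobtuse set in $\mathbb R^d$ has at most $2^d$ points (Danzer and Grünbaum [19]).
- For $d\ge2$ there is an acute set of $2^{d-1}+1$ points in $\mathbb R^d$ (Gerencsér and Harangi [20]).

We need a version of the first result that holds uniformly, even if the distances in the set are of very different magnitudes. For $\eta>0$ let

$$
\mathcal G(r,\eta):=\{\Gamma\in\mathbb S^r:\ |\Gamma_{ij}|\le\Gamma_{ii}\text{ for all }i,j,\quad\Gamma\succeq\eta\,\mathrm{Diag}(\Gamma)\},
$$

where $\mathrm{Diag}(\Gamma)$ is the diagonal part of $\Gamma$.

**LEMMA 4.1.** *Let $N\ge2$ and $r=\lceil\log_2N\rceil$. There is $\eta>0$ such that every nonobtuse set of $N$ points has $r$ nonzero difference vectors whose Gram matrix lies in $\mathcal G(r,\eta)$.*

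*Proof.* For points $a,b,c$ of a nonobtuse set we have $0\le(b-a)^T(c-a)\le\|b-a\|^2$. This gives the known inequality (cf. [21])

$$
|(b-a)^T(c-c')|\le\|b-a\|^2 \tag{4.1}
$$

for any four of its points. Hence $|\Gamma_{ij}|\le\Gamma_{ii}$ holds for every choice of differences.

Consider a sequence of nonobtuse sets $\{q_1^t,\dots,q_N^t\}$ of $N$ points in a fixed Euclidean space, such that all unit vectors $(q_i^t-q_j^t)/\|q_i^t-q_j^t\|$ converge to limits $w_{ij}$. We claim that the $w_{ij}$ span a space of dimension at least $\log_2N$. We use induction on $N$, where $N=1$ is trivial.

Translate and scale the sets so that $q_1^t=0$ and the diameter is one. After passing to a subsequence, $q_i^t\to q_i$ for all $i$. The limit is a nonobtuse set with $m\ge2$ distinct points. Its differences span a space $W$, which is also spanned by the $w_{ij}$ with $q_i\ne q_j$. By [19], $\dim W\ge\log_2m$.

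Some limit point is shared by $N'$ indices, where $N/m\le N'<N$. By induction, the vectors $w_{ij}$ belonging to these indices span a space $W'$ with $\dim W'\ge\log_2N'$. For two such indices $i\ne j$ and arbitrary $k,l$, inequality (4.1) gives

$$
|w_{ij}^T(q_k-q_l)|\le\lim_{t\to\infty}\|q_i^t-q_j^t\|=0 .
$$

Thus $W'\perp W$ and $\dim(W+W')\ge\log_2(mN')\ge\log_2N$. This proves the claim.

If the lemma were false, we could choose a counterexample in $\mathbb R^N$ for each $\eta=1/t$. Along a subsequence all unit difference vectors converge, and by the claim $r$ of their limits are linearly independent. The Gram matrices of the corresponding unit vectors converge to a positive definite matrix. Their smallest eigenvalue therefore exceeds $1/t$ for large $t$, a contradiction. □

The next lemma is a variant of a fact from the reduction theory of quadratic forms, namely that Siegel sets lie in polyhedral cones (cf. [22]). We give a direct proof.

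**LEMMA 4.2.** *For all $r\ge1$ and $\eta>0$ there are finitely many vectors $a_\nu\in\mathbb R^r$ with $\mathcal G(r,\eta)\subseteq\mathrm{cone}\{a_\nu a_\nu^T\}$.*

*Proof.* For $t\in\mathbb N$, let $\mathcal P_t\subseteq\mathbb S^r$ be the polyhedral cone defined by $|\Gamma_{ij}|\le\Gamma_{ii}$ for all $i,j$ and

$$
z^T\Gamma z\ge\eta\sum_iz_i^2\Gamma_{ii}\qquad(z\in\{-t,\dots,t\}^r). \tag{4.2}
$$

It contains $\mathcal G(r,\eta)$. It suffices to show that $\mathcal P_t\subseteq\mathbb S^r_+$ for some $t$, because spectral decompositions of its finitely many generators then provide the $a_\nu$.

Suppose that every $\mathcal P_t$ contains a matrix $\Gamma^t\not\succeq0$. Rows with zero diagonal entry vanish. Along a subsequence these rows are always the same, and we delete them. Along a further subsequence, the matrices

$$R^t=\Big(\Gamma^t_{ij}\big/\sqrt{\Gamma^t_{ii}\Gamma^t_{jj}}\Big)_{i,j},$$

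whose entries lie in $[-1,1]$, converge to a matrix $R$, and all ratios $\Gamma^t_{ii}/\Gamma^t_{jj}$ converge in $[0,\infty]$. Call $i$ and $j$ equivalent if the limit of their ratio is finite and positive.

For inequivalent $i,j$, the bound $|\Gamma^t_{ij}|\le\min\{\Gamma^t_{ii},\Gamma^t_{jj}\}$ gives $R_{ij}=0$. Now let $K$ be an equivalence class and $k\in K$. The submatrices $\Gamma^t_{KK}/\Gamma^t_{kk}$ converge to a matrix with positive diagonal. This limit satisfies (4.2) for all integer vectors, hence for all real vectors. It follows that $R_{KK}\succeq\eta I$.

Altogether $R\succeq\eta I$. So $R^t$, and with it $\Gamma^t$, is positive semidefinite for large $t$, a contradiction. □

### 4.2. The Block Order.

**THEOREM 4.1.** *For every $p\ge2$,*

$$
p-\lceil\log_2p\rceil\ \le\ \mathrm{sxdeg}(\Delta_p)\ \le\ p-\lfloor\log_2p\rfloor .
$$

*Proof. Upper bound.* Apply the affine change of variables

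$$X_{00}=X_{ii}=1,\qquad X_{0i}=2x_i-1,\qquad X_{ij}=4V_{ij}-2x_i-2x_j+1.$$

The matrix $X$ is congruent to $Y(x,V)$. The set $\Delta_p$ becomes the set $\Delta'$ of all $X\in\mathbb S_+^{p+1}$ with unit diagonal and

$$
1+\epsilon_i\epsilon_jX_{ij}+\epsilon_i\epsilon_kX_{ik}+\epsilon_j\epsilon_kX_{jk}\ge0 \tag{4.3}
$$

for all distinct $i,j,k\in\{0,\dots,p\}$ and all signs. The triples containing $0$ correspond to (2.2), and the others to (2.6).

Let $X\in\Delta'$ be positive definite, and write it as the Gram matrix of unit vectors $u_0,\dots,u_p$. The $2p+2$ points $\pm u_i$ are distinct. For three distinct points $a,b,c$ among them,

$$(b-a)^T(c-a)=1-a^Tb-a^Tc+b^Tc.$$

If they belong to three different indices, this is nonnegative by (4.3). If $c=-b$ it is zero. If $b=-a$ it equals $2-2a^Tc\ge0$, and the case $c=-a$ is symmetric. So the points form a nonobtuse set.

Put $r=\lceil\log_2(2p+2)\rceil=\lfloor\log_2p\rfloor+2$. Take $\eta$ from Lemma 4.1 for $N=2p+2$, and take $\mathcal P=\mathrm{cone}\{a_\nu a_\nu^T\}$ from Lemma 4.2. Let $\mathcal L$ be the finite set of $(p+1)\times r$ matrices of rank $r$ whose columns have the form $\pm e_i\pm e_j$, with $i=j$ allowed. For $L\in\mathcal L$ define the closed cone

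$$
\mathcal C_L=\{X\in\mathbb S_+^{p+1}:\ L^TXL\in\mathcal P\}.
$$

The differences provided by Lemma 4.1 are linearly independent, since their Gram matrix is positive definite. Hence every positive definite $X\in\Delta'$ lies in some $\mathcal C_L$. Such matrices are dense in $\Delta'$, because the identity belongs to $\Delta'$. As $\mathcal L$ is finite, we obtain

$$
\Delta'\subseteq\bigcup_{L\in\mathcal L}\mathcal C_L\subseteq\sum_{L\in\mathcal L}\mathcal C_L\subseteq\mathbb S_+^{p+1}.
$$

In the definition of $\Delta'$ we may therefore replace $X\succeq0$ by $X\in\sum_L\mathcal C_L$. Extend each $L$ to an invertible matrix. After the corresponding congruence, Lemma 3.3 describes $\mathcal C_L$ by finitely many blocks of order

$$(p+1)-r+1=p-\lfloor\log_2p\rfloor.$$

*Lower bound.* Let $\mathcal N$ be the cone of all $Z\in\mathbb S_+^p$ that satisfy the homogeneous inequalities among (2.2) and (2.6), that is,

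$$
0\le Z_{ij}\le Z_{ii},\qquad Z_{ij}+Z_{ik}\le Z_{ii}+Z_{jk}\qquad(i,j,k\text{ distinct}). \tag{4.4}
$$

Clearly $\Delta_p\subseteq\mathcal N$. If $Z\in\mathcal N$ is positive definite, then $tZ\in\Delta_p$ for small $t>0$. Since the identity belongs to $\mathcal N$, such matrices are dense in $\mathcal N$. Thus $\mathcal N=\Delta_p^{**}$, and $\mathrm{sxdeg}(\mathcal N)\le\mathrm{sxdeg}(\Delta_p)$ by Lemma 3.1.

If $Z$ is the Gram matrix of $q_1,\dots,q_p$, then (4.4) states that no angle in $\{0,q_1,\dots,q_p\}$ is obtuse. Put $d=\lceil\log_2p\rceil+1$, so that $p+1\le2^{d-1}+1$. By [20] there is an acute set $\{0,q_1,\dots,q_p\}\subseteq\mathbb R^d$. Its Gram matrix $Z^0$ has a rank $s$ with $1\le s\le d$ and satisfies (4.4) strictly. Hence $\mathcal N$ contains all positive semidefinite matrices near $Z^0$.

Write $Z^0=F(I_s\oplus0)F^T$ with $F$ invertible, and consider the affine preimage

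$$
D=\{Z'\in\mathbb S^{p-s+1}:\ F(I_{s-1}\oplus Z')F^T\in\mathcal N\}.
$$

It lies in $\mathbb S_+^{p-s+1}$ and contains $zz^T$ for all $z$ near $e_1$. Lemmas 3.1 and 3.2 give

$$\mathrm{sxdeg}(\mathcal N)\ge p-s+1\ge p-\lceil\log_2p\rceil .\qquad\square$$

**COROLLARY 4.1.** *Let $p\ge2$.*

1. *For every problem (1.1), if (2.6) is added to $M_B(C)$, the constraint $V\succeq x_Bx_B^T$ can be replaced by linear equations and finitely many blocks of order $p-\lfloor\log_2p\rfloor$. If $p$ is a power of two, this order is optimal for $C=C_0(K_p)$.*
2. *The set $\Delta_p$ has a second order cone description for $p\le4$, and it has none for $p\ge6$.*

*Proof.* On the lifted set with (2.6) added, the semidefinite constraint is equivalent to $V\in\Delta_p$. Both parts now follow from Theorem 4.1. □

**Remark:** The set $\Delta'$ is the semidefinite relaxation of the maximum cut problem on $p+1$ vertices with all triangle inequalities. The cone $\mathcal N$ is linearly isomorphic to the cone of semimetrics of negative type on $p+1$ points. The proof shows that the bounds of Theorem 4.1 hold for both.

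If $p$ is not a power of two, the two bounds differ by one. In particular, we do not decide whether $\Delta_5$ has a second order cone description. An acute set of $2^{d-1}+2$ points in $\mathbb R^d$ would make the upper bound exact for $p=2^{d-1}+1$. So a proof that the lower bound is always exact would also show that the sets of [20] are largest possible. Finally, Lemmas 4.1 and 4.2 use compactness, and we obtain no explicit bound on the number of blocks in Theorem 4.1.

## 5. Summary.

We studied the quadratic cuts from one round of lift-and-project for mixed 0-1 SOCPs with bounded relaxation. Cuts with quadratic part $Q$ are implied by the linear cuts in all problems exactly when $\delta(Q)=0$, and this includes all diagonal cuts. Cuts built from triples of variables can be stronger and can still be separated by an SOCP. For a prescribed sparsity graph, the resulting relaxation always has a second order cone description exactly when the graph has no $K_4$ minor. The full relaxation $P_B^+(C)$ needs blocks of order $p-1$ in the worst case, apart from the cones of the problem itself. For the standard linearization of all products, the smallest order is $p-\log_2p$ up to rounding.
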